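# The Critical Dimension of a Fuzzy Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klawonn and Klement showed that fuzzy if–then rules solve all linearly separable problems only up to dimension two if the conjunction is the minimum, and in every dimension if it is the Łukasiewicz t–norm. We determine what lies between these extremes, for finite rule bases with continuous fuzzy sets that are aggregated by the maximum. For every $d\ge2$ we construct a left–continuous t–norm with which two rules solve each linear problem in $d$ dimensions exactly, whereas no number of rules suffices for an oblique hyperplane in $d+1$ dimensions. If the discontinuities of the t–norm are nowhere dense, the possible finite values of $d$ are precisely $2,3,4,6,8,10,\ldots$, so that three is the only odd one.

## 1 Introduction

The class boundaries that a fuzzy classifier can reproduce exactly depend on the t–norm that evaluates its rules. Klawonn and Klement [4] proved that max–min rules with continuous, piecewise monotone fuzzy sets solve all linearly separable problems in the plane, but fail for the boundary $x_1+x_2+x_3=0$. They also proved that two rules suffice in every dimension if the Łukasiewicz t–norm is used. Kuncheva [6] extended their planar construction to non–monotone boundaries. Von Schmidt and Klawonn showed that a max–min classifier decides locally on the basis of two attributes [7], and constructed rules from separating hyperplanes [8].

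These results attach a number to each t–norm: the largest dimension up to which all linear problems can be solved, using continuous fuzzy sets and aggregation by the maximum. We call it the *critical dimension*. It is $2$ for the minimum and $\infty$ for the Łukasiewicz t–norm, and to our knowledge no other value has been exhibited.

We show that every integer $d\ge2$ is the critical dimension of a left–continuous t–norm. We also prove a parity law. Suppose that the discontinuities of a t–norm are nowhere dense, and that some rule base reproduces a single hyperplane involving $p\ge4$ attributes. Then the t–norm must locally be an addition of $\lceil p/2\rceil$ numbers, up to changes of scale. Consequently two rules solve every linear problem with $2\lceil p/2\rceil$ attributes. In this class of t–norms, the mechanism behind the positive result of [4] is therefore necessary from dimension four on. A piecewise quadratic example shows that it is not necessary in dimension three.

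Section 2 contains the definitions and the main theorem. Section 3 gives bounds that hold for all t–norms, Section 4 the parity law, and Section 5 the examples. In Section 6 we replace the maximum by other t–conorms.

## 2 Formal Framework

We use the classifiers of [4]. A t–norm $T$ is an associative, commutative, non–decreasing operation on $[0,1]$ with unit $1$. We write $u*v=T(u,v)$ and $T_m(u_1,\ldots,u_m)=u_1*\cdots*u_m$.

There are $p$ attributes with domain $X=X_1\times\cdots\times X_p$, where the $X_i$ are compact intervals of positive length. A rule $R$ consists of fuzzy sets $\mu_R^{(i)}:X_i\to[0,1]$ and one of the classes $P$, $N$. It fires to the degree
$$\mu_R(x)=\mu_R^{(1)}(x_1)*\cdots*\mu_R^{(p)}(x_p).$$
The degrees $\mu_P(x)$ and $\mu_N(x)$ are the maxima of $\mu_R(x)$ over the rules of the respective class, the empty maximum being $0$. *Throughout, rule bases are finite and fuzzy sets are continuous.* The fuzzy sets need not be piecewise monotone.

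A *linear problem* is a function $f(x)=\ell_1(x_1)+\cdots+\ell_p(x_p)$ on $X$ with affine $\ell_i$. It is *oblique* if no $\ell_i$ is constant and the hyperplane $H=\{f=0\}$ meets the interior of $X$. A rule base *separates* the problem if $\mu_P>\mu_N$ where $f>0$ and $\mu_P<\mu_N$ where $f<0$. It *solves* the problem if, in addition, $\mu_P=\mu_N$ where $f=0$. Solving is the requirement of [4]. Our constructions solve, and our impossibility results exclude even separation.

The *critical dimension* $d(T)$ is the supremum of all $d$ such that every linear problem with at most $d$ attributes can be solved.

A *box* is a product of non–empty bounded open intervals. We write $B_i$ for the sides of a box $B$ and $B_I=\prod_{i\in I}B_i$. We call $T$ *piecewise continuous* if every box in $[0,1]^2$ contains a box on which $T$ is continuous, that is, if its discontinuities are nowhere dense. It is *piecewise linear* if every box contains a box on which $T$ is affine.

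**Theorem 1.** *The critical dimension takes exactly the following values.*

| t–norms | values of $d(T)$ |
|---|---|
| continuous | $2,\ \infty$ |
| piecewise linear | $2,4,6,8,10,\ldots,\ \infty$ |
| piecewise continuous | $2,3,4,6,8,10,\ldots,\ \infty$ |
| left–continuous | $2,3,4,5,6,7,\ldots,\ \infty$ |

The first line is essentially a consequence of [4] and the structure theorem for continuous t–norms. It is included for comparison.

The proof rests on two notions. A function *ignores* a variable on a box if it is constant along all segments in the box parallel to the corresponding axis. It is *sensitive* on a box if it ignores no variable on any subbox. The *rank* of $T$ is
$$\rho(T)=\sup\{m\mid T_m\text{ is sensitive on some box in }[0,1]^m\}.$$
If $T_m$ is sensitive on $U$, then by associativity and commutativity $T_{|I|}$ is sensitive on $U_I$ for each non–empty $I$. Thus $T_m$ is sensitive on some box if and only if $m\le\rho(T)$.

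We say that $T$ *adds $m$ numbers* if on some box $U\subseteq[0,1]^m$
$$u_1*\cdots*u_m=\varphi\bigl(h_1(u_1)+\cdots+h_m(u_m)\bigr),\tag{1}$$
where the $h_i$ are continuous and strictly increasing and $\varphi$ is strictly increasing. Every t–norm adds one number.

## 3 Rules with an Arbitrary t–Norm

We begin with a variant of the construction in [4, Theorem 5], in which each of the two rules handles half of the attributes.

**Lemma 2.** *If $T$ adds $m$ numbers, then every linear problem with $p\le2m$ attributes is solved by two rules with monotone fuzzy sets. In particular, $d(T)\ge2$ for every t–norm.*

*Proof.* For $p=1$ use the fuzzy sets $\frac12+\varepsilon f$ and $\frac12$ with a small $\varepsilon>0$. Let $p\ge2$ and $k=\lceil p/2\rceil$. Fix $u^0\in U$ and normalize (1) so that $h_i(u_i^0)=0$.

The rule for $P$ has the fuzzy sets $h_i^{-1}(\varepsilon\ell_i(x_i))$ for $i\le k$. The rule for $N$ has the fuzzy sets $h_i^{-1}(-\varepsilon\ell_{k+i}(x_{k+i}))$ for $i\le p-k$. Each rule has an attribute left over. On it we put a constant fuzzy set, namely the $*$–product of those $u_i^0$ for which the rule has not used $h_i$ (or $1$ if there are none). All remaining fuzzy sets equal $1$. Then
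$$\mu_P=\varphi\Bigl(\varepsilon\sum_{i\le k}\ell_i\Bigr),\qquad\mu_N=\varphi\Bigl(-\varepsilon\sum_{i>k}\ell_i\Bigr),$$
so $\mu_P-\mu_N$ has the sign of $f$. □

For the converse we pass to small boxes on which the rule base is as simple as possible, an idea taken from the proof of [4, Theorem 3]. Fix an oblique problem with $p\ge2$ and a rule base that separates it. After an affine change of each attribute we may assume $f=x_1+\cdots+x_p$.

A box $B\subseteq X$ is *crossing* if it meets $H$. It is *$j$–tall* if every line parallel to the $j$th axis that meets $B$ also meets $H\cap B$. Every crossing box contains a $j$–tall one: keep the $j$th side and make the others short around a point of $H$. A $j$–tall box remains $j$–tall, and hence crossing, however we shrink its other sides.

Let $I_R(B)$ be the set of attributes that $\mu_R$ does not ignore on $B$. A crossing box is *reduced* if none of these sets becomes smaller on a crossing subbox. Reduced boxes exist, since we can minimize $\sum_R|I_R(B)|$, and their crossing subboxes are reduced. On a reduced box we simply write $I_R$. Fixing the ignored attributes gives
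$$\mu_R(x)=c_R*\mathop{\ast}_{i\in I_R}\mu_R^{(i)}(x_i)\qquad(x\in B)\tag{2}$$
with a constant $c_R$.

**Lemma 3.** *Let $B$ be reduced and let $R$ be a rule.*

*(i) If $B$ is $j$–tall and $\emptyset\ne J\subseteq I_R\setminus\{j\}$, then $\mathop{\ast}_{i\in J}\mu_R^{(i)}(x_i)$ is sensitive on $B_J$. If moreover $j\notin I_R$, then $\mu_R$ is sensitive on $B_{I_R}$.*

*(ii) If $p\ge\rho(T)+2$, then $|I_R|\le\rho(T)$.*

*Proof.* If (i) failed, shrinking sides other than the $j$th would give a crossing subbox on which $\mu_R$ ignores an attribute of $I_R$.

For (ii), suppose that $J\subseteq I_R$ has $\rho(T)+1$ elements. Choose $j\notin J$ and make $B$ $j$–tall. By (i), the images $\mu_R^{(i)}(B_i)$, $i\in J$, are intervals of positive length. Their product contains a box on which $T_{|J|}$ ignores a variable. The preimage of this box contains a subbox of $B_J$, contradicting (i). □

The degrees $\mu_R$ may be discontinuous, but they have many points of continuity. This is a standard property of monotone functions; for left–continuous t–norms compare [3]. A subset of a box is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem such a set is dense.

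**Lemma 4.** *Let $M$ be bounded and non–decreasing in each variable on a product of intervals, and let $\nu_1,\ldots,\nu_k$ be continuous functions into these intervals. Then the points of continuity of $M(\nu_1(x_1),\ldots,\nu_k(x_k))$ are residual in any box on which this function is defined.*

*Proof.* Let $\delta>0$ and let $B$ be a subbox. Choose $\alpha_i\le\beta_i$ in $\nu_i(B_i)$, with equality only if $\nu_i$ is constant on $B_i$. Divide the segment from $\alpha$ to $\beta$ into many equal parts. On one of them, say from $u$ to $v$, we have $M(v)-M(u)<\delta$. There is a subbox of $B$ on which $u_i\le\nu_i\le v_i$ for all $i$, and there the oscillation is less than $\delta$. So the points with a neighbourhood of oscillation less than $\delta$ form a dense open set. Intersect these sets for $\delta=1,\frac12,\frac13,\ldots$ □

Call two rules $R,Q$ *tied* on $B$ if $\mu_R(x)=\mu_Q(x)$ at every $x\in H\cap B$ at which both functions are continuous. This property is inherited by subboxes.

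**Lemma 5.** *There are a reduced box $B$ and two rules $R,Q$, tied on $B$, with $I_R\cup I_Q=\{1,\ldots,p\}$.*

*Proof.* Start with a reduced box and go through all pairs of distinct rules. If a pair is not tied, its degrees differ at a common point of continuity on $H$. Shrink the box around that point so that the strict inequality holds throughout. On the final box $B$, each pair is tied or strictly ordered.

Suppose that for each tied pair $R,Q$ there is some $j\notin I_R\cup I_Q$. Choose a crossing subbox $B'$ so small that its projections to $H$ along each of the $p$ axes lie in $B$. Let $G$ be the set of points of $B'$ at which all rule degrees are continuous. It is dense by Lemma 4.

Let $x\in G$, let $R,Q$ be tied, and project $x$ to $H$ along an axis $j\notin I_R\cup I_Q$. This preserves the values and the continuity of $\mu_R$ and $\mu_Q$. Hence $\mu_R(x)=\mu_Q(x)$. Every comparison between two rules therefore has the same outcome at all points of $G$. Each class has a rule, because the rule base separates, so the sign of $\mu_P-\mu_N$ is constant on $G$. But $G$ meets both sides of $H$, a contradiction. □

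**Theorem 6.** *Let $T$ be any t–norm. No oblique problem with more than $2\rho(T)$ attributes can be separated. In particular, $d(T)\le2\rho(T)$.*

*Proof.* If $p>2\rho(T)$, then $p\ge\rho(T)+2$. Lemmas 3 and 5 give the contradiction $p\le|I_R|+|I_Q|\le2\rho(T)$. □

The minimum, the nilpotent minimum and the drastic product (see [5]) all have rank one, so each of them fails in dimension three. We shall also need the case of equality, which follows from the same two lemmas:

> (E) If $p=2m\ge4$ and $\rho(T)\le m$, then the sets $I_R$ and $I_Q$ of Lemma 5 are disjoint and have $m$ elements each.

## 4 Piecewise Continuous t–Norms

We now show that Lemma 2 and Theorem 6 match for piecewise continuous t–norms, except possibly in rank two. We use the following case of Debreu's theorem on additive utility [1]; see also [9].

> Let $F$ be continuous and strictly increasing in each variable on a box $U\subseteq\mathbb R^m$, $m\ge3$. Suppose that for every non–empty proper subset $I$ of the variables, the ordering of $U_I$ by the values of $F(\cdot,y)$ does not depend on the values $y$ of the other variables. Then there are continuous functions $h_i$ such that $F(u)\ge F(u')$ if and only if $\sum h_i(u_i)\ge\sum h_i(u_i')$.

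The work lies in deriving strict monotonicity from sensitivity.

**Lemma 7.** *If $T$ is piecewise continuous and $3\le m\le\rho(T)$, then $T$ adds $k$ numbers for every $k\le m$.*

*Proof.* Let $T_m$ be sensitive on $U$. For non–empty $I\subseteq\{1,\ldots,m\}$ let $T_I$ be the $*$–product of the $u_i$, $i\in I$. Each $T_I$ is sensitive on $U_I$, and remains so when $U$ is shrunk.

*Step 1: after shrinking $U$, all $T_I$ are continuous.* Treat the sets $I$ in order of increasing size. Let $|I|\ge2$, $i\in I$ and $J=I\setminus\{i\}$. Since $T_J$ is continuous and not constant, its image contains an open interval $K$. Choose a box $K'\times U_i'\subseteq K\times U_i$ on which $T$ is continuous. Replace $U_i$ by $U_i'$ and $U_J$ by a box that $T_J$ maps into $K'$.

*Step 2: after shrinking $U$, each $T_I$ with $|I|<m$ is strictly increasing in every variable.* Let $|I|\ge2$, $i\in I$, $J=I\setminus\{i\}$ and $l\notin I$. The function $T_{J\cup\{l\}}$ is continuous and does not ignore $u_l$. After shrinking $U_J$, there are therefore $v<v'$ in $U_l$ with
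$$w*v<w*v'\qquad\text{for all }w\in T_J(U_J).$$
Suppose that $a*w=a'*w$ for such a $w$ and some $a<a'$ in $U_i$. Every $t$ in the interval $K=(w*v,w*v')$ has the form $w*v''$, by the intermediate value theorem. Associativity gives $a*t=a'*t$ for all $t\in K$. Choose a subbox $V$ of $U_{J\cup\{l\}}$ that $T_{J\cup\{l\}}$ maps into $K$. By monotonicity, $T_{I\cup\{l\}}$ ignores $u_i$ on $(a,a')\times V$. This contradicts sensitivity.

*Step 3: $T_m$ is strictly increasing in every variable.* By symmetry it suffices to treat the first. Suppose that
$$a*w*u_m=a'*w*u_m,\qquad a<a',\qquad w=u_2*\cdots*u_{m-1}.$$
By Step 2, $a*w<a'*w$. Choose an open interval $K$ whose closure lies strictly between these values.

The function $T_{\{2,\ldots,m\}}$ is continuous and strictly increasing. For $v$ near $u_m$ we can therefore replace $u_2$ by a value $u_2(v)$, tending to $u_2$ as $v\to u_m$, such that the resulting product $w(v)$ satisfies $w(v)*v=w*u_m$. Hence
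$$(a*w(v))*v=(a'*w(v))*v.$$
For all $v$ in a small open interval $V$ around $u_m$, the interval $K$ lies between $a*w(v)$ and $a'*w(v)$. Thus $s*v$ does not depend on $s\in K$ when $v\in V$. Since $T_{\{1,\ldots,m-1\}}$ maps some subbox into $K$, this contradicts the sensitivity of $T_m$.

*Step 4: additivity.* Let $I$ be a non–empty proper subset, fix the other variables at $y$, and let $w$ be their product. The map $s\mapsto s*w$ is strictly increasing on the interval $T_I(U_I)$. Otherwise it would be constant on a subinterval, and $T_m(\cdot,y)$ would be constant on an open set, contrary to Step 3. So $T_m(\cdot,y)$ orders $U_I$ exactly as $T_I$ does, whatever $y$ is.

Debreu's theorem now gives (1), and the $h_i$ are strictly increasing by Step 3. By the preceding paragraph, each $T_I$ is also a strictly increasing function of $\sum_{i\in I}h_i(u_i)$. □

Debreu's theorem is false for two variables. In rank two we obtain additivity from the hyperplane instead.

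**Lemma 8.** *Let $T$ be piecewise continuous with $\rho(T)=2$. If an oblique problem with four attributes can be separated, then $T$ adds two numbers.*

*Proof.* By (E) we may assume that $R,Q$ are tied on a reduced, $4$–tall box $B$, with $I_R=\{1,2\}$ and $I_Q=\{3,4\}$. Put $\nu_i=\mu_R^{(i)}$ and $F(x_1,x_2)=\nu_1(x_1)*\nu_2(x_2)$. By Lemma 3(i), the functions $\nu_1$, $\nu_2$, $F$ and $\mu_R=c_R*F$ are sensitive.

Shrink $B_1$ and $B_2$ so that $(\nu_1,\nu_2)$ maps into a box on which $T$ is continuous. Then $F$ is continuous. The map $s\mapsto c_R*s$ is strictly increasing on the range of $F$, since otherwise $\mu_R$ would be constant on an open set.

We claim that $F$ depends only on $x_1+x_2$. Suppose that $y,y'\in B_1\times B_2$ have the same coordinate sum and $F(y)<F(y')$. Choose $z\in B_3\times B_4$ with $(y,z)\in H$. For all small $\tau\in\mathbb R^2$, the points $(y+\tau,z-\tau)$ and $(y'+\tau,z-\tau)$ lie in $H\cap B$, and $F(y+\tau)<F(y'+\tau)$. By Lemma 4 and Baire's theorem we can choose $\tau$ so that $\mu_R$ is continuous at $y+\tau$ and $y'+\tau$, and $\mu_Q$ is continuous at $z-\tau$. Then
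$$c_R*F(y+\tau)=\mu_Q(z-\tau)=c_R*F(y'+\tau),$$
a contradiction. Thus
$$\nu_1(x_1)*\nu_2(x_2)=\varphi(x_1+x_2),\tag{3}$$
where $\varphi$ is continuous and constant on no interval.

Let $\xi\in B_1$. If $\nu_1$ is injective on no neighbourhood of $\xi$, there are $\xi_n<\xi_n'$, both tending to $\xi$, with $\varphi(\xi_n+x_2)=\varphi(\xi_n'+x_2)$ for all $x_2\in B_2$. Then $\varphi$ has arbitrarily small periods on each compact subinterval of $\xi+B_2$ and is constant there, which is impossible. The same applies to $\nu_2$.

On smaller intervals $\nu_1$ and $\nu_2$ are therefore strictly monotone. By (3) and the monotonicity of $T$, the function $\varphi$ is strictly monotone on the sum of these intervals, and all three functions have the same direction. So $u*v=\varphi(\nu_1^{-1}(u)+\nu_2^{-1}(v))$ has the form (1), after a change of signs if they are decreasing. □

**Theorem 9.** *Let $T$ be piecewise continuous, $p\ge4$ and $m=\lceil p/2\rceil$. The following are equivalent.*

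*(i) Some oblique problem with $p$ attributes can be separated.*

*(ii) $T$ adds $m$ numbers.*

*(iii) Every linear problem with at most $2m$ attributes is solved by two rules with monotone fuzzy sets.*

*Proof.* Assume (i). Theorem 6 gives $\rho(T)\ge m$. If $\rho(T)\ge3$, then (ii) follows from Lemma 7, applied with $\max\{m,3\}$. Otherwise $\rho(T)=2$ and $p=4$, and Lemma 8 applies. Lemma 2 shows that (ii) implies (iii), and (iii) clearly implies (i). □

**Corollary 10.** *We have $d(T)=2\rho(T)$ if $T$ is piecewise continuous and $\rho(T)\ne2$, and also if $T$ is piecewise linear.*

*Proof.* The first assertion follows from Lemma 2, Theorem 6 and Lemma 7. A piecewise linear t–norm of rank two is affine with two positive coefficients on some box, so it adds two numbers. □

## 5 t–Norms with a Prescribed Critical Dimension

Our examples give each membership degree a weight. Weights add under conjunction, and the conjunction drops to zero when a fixed budget is exceeded. Lexicographic orders and ordinal sums with a t–subnorm are familiar tools for building left–continuous t–norms [2, 5], and examples with dense discontinuities are known [3]. What has to be arranged here is the exact number of attributes that can be compared.

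Fix integers $1\le a\le b$ and a strictly increasing, left–continuous function $g:(0,1]\to(0,a]$. Put $g_a=g$, and $g_w(t)=wt$ for $w>a$.

Divide $(0,1]$ into $b-a+2$ equal intervals of the form $(\alpha,\beta]$, called *blocks*. The highest block is denoted by $E$. The others receive the weights $a,a+1,\ldots,b$ from the top downwards. If $(\alpha,\beta]$ has weight $w$, we write $\langle w,t\rangle=\alpha+t(\beta-\alpha)$ for $0<t\le1$.

Define $u*v=\min\{u,v\}$ if $u$ or $v$ lies in $E\cup\{0\}$, and
$$\langle w,t\rangle*\langle w',t'\rangle=\begin{cases}\Bigl\langle w+w',\dfrac{g_w(t)+g_{w'}(t')}{w+w'}\Bigr\rangle&\text{if }w+w'\le b,\\[1ex]0&\text{otherwise.}\end{cases}\tag{4}$$
Since $g_{w+w'}$ is always linear, any bracketing of $k\ge2$ factors of total weight $W$ gives
$$\langle w_1,t_1\rangle*\cdots*\langle w_k,t_k\rangle=\Bigl\langle W,\frac1W\sum_ig_{w_i}(t_i)\Bigr\rangle\quad\text{if }W\le b,\tag{5}$$
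and $0$ if $W>b$. The elements of $E$ act as units on $[0,1]\setminus E$, so $*$ is associative. It is commutative and has unit $1$. It is non–decreasing, because (4) respects the lexicographic order and never exceeds either factor. It is left–continuous on every product of two blocks, and hence everywhere. Thus $*$ is a left–continuous t–norm.

Its rank satisfies
$$\rho(T)\le\lfloor b/a\rfloor.\tag{6}$$
Indeed, let $k>b/a$. Every box in $[0,1]^k$ contains one whose sides are pairwise disjoint and each lie in a single block. If a side lies in $E$, then $T_k$ ignores the variable with the highest side. Otherwise the total weight exceeds $b$, and $T_k$ vanishes.

**Theorem 11.** *For each $m\ge1$ there is a left–continuous, piecewise linear t–norm with critical dimension $2m$.*

*Proof.* Take $a=1$, $b=m$ and $g(t)=t$. By (5), $T$ adds $m$ numbers in the block of weight $1$, and $\rho(T)\le m$ by (6). Apply Lemma 2 and Theorem 6. □

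For odd dimensions we choose the budget so that a non–zero product of $m$ weighted factors must contain a factor with dense jumps. These jumps cancel if both rules apply that factor to the same attribute, but sharing an attribute costs one dimension.

**Theorem 12.** *For each $m\ge2$ there is a left–continuous t–norm with which two rules solve every linear problem with at most $2m-1$ attributes, while no oblique problem with $2m$ or more attributes can be separated.*

*Proof.* Take $a=m$ and $b=m^2+m-1$. Enumerate the rationals in $(0,\frac12)$ as $q_1,q_2,\ldots$ and define
$$g(t)=\sum_{n:\,q_n<t}2^{-n-1},\qquad g\bigl(t+\tfrac12\bigr)=g(t)+t+\tfrac12\qquad\bigl(0<t\le\tfrac12\bigr).\tag{7}$$
This function is strictly increasing and left–continuous on $(0,1]$, takes values in $(0,\frac32]$, and has a dense set of jumps. By (6), $\rho(T)\le m$.

*At most $2m-1$ attributes.* The t–norm adds $m-1$ numbers in the block of weight $m+1$, so Lemma 2 covers $p\le2m-2$. Let $p=2m-1$, put $\kappa=3/(4(m-1))$, and let $\varepsilon>0$ be small. Use the following affine fuzzy sets.

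| attribute | rule for $P$ | rule for $N$ |
|---|---|---|
| $1\le i\le m-1$ | $\langle m+1,\ \frac12+\frac{\varepsilon\ell_i}{m+1}\rangle$ | $1$ |
| $m\le i\le2m-2$ | $1$ | $\langle m+1,\ \frac12+\frac{\kappa-\varepsilon\ell_i}{m+1}\rangle$ |
| $i=p$ | $\langle m,\ \frac34+\varepsilon\ell_p\rangle$ | $\langle m,\ \frac14+\varepsilon\ell_p\rangle$ |

Both rules have total weight $(m-1)(m+1)+m=b$. By (7), the difference of their sums in (5) is
$$\varepsilon\sum_{i<p}\ell_i-\tfrac34+g\bigl(\tfrac34+\varepsilon\ell_p\bigr)-g\bigl(\tfrac14+\varepsilon\ell_p\bigr)=\varepsilon f.$$
So the two rules solve the problem.

*At least $2m$ attributes.* By Theorem 6 only $p=2m$ remains. Suppose that an oblique problem is separated, and take $B,R,Q$ from (E). Let $\nu_i$ be the fuzzy set $\mu_R^{(i)}$ if $i\in I_R$, and $\mu_Q^{(i)}$ if $i\in I_Q$. Treating one $i$ at a time, make $B$ tall in another direction and shrink $B_i$ so that $\nu_i(B_i)$ lies in a single block. This is possible by Lemma 3(i).

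None of these blocks is $E$. Suppose that it were, for some $i\in I_R$, say. Make $B$ tall in a direction outside $I_R$, and shrink the sides in $I_R$ until their images are pairwise disjoint. Then $\mu_R$ ignores the attribute with the highest image, although $B$ is reduced.

Hence $\nu_i=\langle w_i,t_i\rangle$ with constant $w_i$ and continuous $t_i$. The degrees $\mu_R$ and $\mu_Q$ do not vanish identically, and $m(m+1)>b$. This has two consequences. First, the constants $c_R,c_Q$ in (2) lie in $E$ and can be omitted. Second, some $w_i$ equals $m$. We renumber the attributes so that $w_1=m$, and make $B$ $p$–tall.

Put $\gamma_i=g_{w_i}\circ t_i$. By Lemma 4, the set $C_i$ of points of continuity of $\gamma_i$ is residual in $B_i$. Since $R$ and $Q$ are tied, (5) gives
$$\sum_{i\in I_R}\gamma_i(x_i)=\sum_{i\in I_Q}\gamma_i(x_i)\qquad\text{for all }x\in H\cap(C_1\times\cdots\times C_p).\tag{8}$$

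By Lemma 3(i), $t_1$ is constant on no subinterval of $B_1$. Choose a jump point $q$ of $g$ in the interior of $t_1(B_1)$. The open sets $\{t_1<q\}$ and $\{t_1>q\}$ are non–empty and their union is dense in $B_1$. Since $B_1$ is connected, their closures share a point $\xi\in B_1$. Choose points $\xi_n\in C_1$ that tend to $\xi$ and lie alternately in the two sets. Because $g$ jumps at $q$, the sequence $\gamma_1(\xi_n)$ does not converge.

Fix $x_i\in C_i$ for $2\le i\le p-2$ and put $\sigma=-(x_2+\cdots+x_{p-2})$. Since $B$ is $p$–tall, $\sigma-x_1-y\in B_p$ for all $x_1\in B_1$ and $y\in B_{p-1}$. By Baire's theorem there is a $y\in C_{p-1}$ such that $\sigma-\xi-y$ and all the numbers $\sigma-\xi_n-y$ lie in $C_p$. Now (8) yields
$$\gamma_1(\xi_n)=\text{const}\pm\gamma_p(\sigma-\xi_n-y).$$
The right–hand side converges, since $\gamma_p$ is continuous at $\sigma-\xi-y$. This is a contradiction. □

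By Theorem 9, an odd critical dimension of five or more forces the discontinuities to be dense in some box. Dimension three is different: a shared attribute can cancel a non–additive term just as it cancels jumps.

**Theorem 13.** *There is a left–continuous t–norm with critical dimension $3$ that is given by polynomials of degree at most two on finitely many polygons.*

*Proof.* Take $a=1$ and $b=2$, but replace the only non–zero case of (4) by
$$\langle1,t\rangle*\langle1,s\rangle=\bigl\langle2,\tfrac12F(t,s)\bigr\rangle,\qquad F(t,s)=(t+s)\min\{t,s\}.$$
The function $F$ is symmetric, continuous and increasing, and all products of three factors outside $E$ vanish. So we again obtain a left–continuous t–norm.

Problems with at most two attributes are covered by Lemma 2. For three attributes and small $\varepsilon>0$ put
$$t_1=\tfrac45+\varepsilon\ell_1,\qquad t_2=\tfrac1{10}-\tfrac\varepsilon3\ell_2,\qquad t_3=\tfrac14-\tfrac\varepsilon2\ell_3,$$
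and use the two rules
$$\mu_P=\langle1,t_1\rangle*\langle1,t_2\rangle*1,\qquad\mu_N=1*\langle1,2t_2\rangle*\langle1,t_3\rangle.$$
Since $t_2<t_1$ and $2t_2<t_3$, we have
$$F(t_1,t_2)-F(2t_2,t_3)=t_2(t_1-3t_2-2t_3)=\varepsilon t_2f.$$
As $t_2>0$, the problem is solved.

By Theorem 9 it remains to show that $T$ does not add two numbers. Suppose that it does. Shrink the box in (1) so that its sides are disjoint and each lie in one block. Both must have weight $1$, since otherwise $T$ ignores a variable. By symmetry we obtain a box of points with $t<s$ on which
$$t(t+s)=\varphi\bigl(h_1(t)+h_2(s)\bigr),$$
with strictly increasing $\varphi,h_1,h_2$. Thus $h_1(t)+h_2(s)$ is constant along the level curves of $t(t+s)$. These are smooth, with slope $-(2t+s)/t\ne0$.

The monotone function $h_2$ is differentiable at some $s_0$. The level curve through $(t,s_0)$ shows that $h_1$ is differentiable at $t$, for every $t$. In the same way $h_2$ is then differentiable everywhere, and
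$$t\,h_1'(t)=(2t+s)\,h_2'(s)$$
throughout the box. Subtracting this identity for two values of $t$ shows that $h_2'$ is constant. Varying $s$ shows that the constant is $0$. This contradicts the strict monotonicity of $h_2$. □

*Proof of Theorem 1.* We always have $d(T)\ge2$, and $d(\min)=2$ by Theorem 6. By the ordinal sum representation [5], every other continuous t–norm has an interval $[\alpha,\beta]$ on which
$$u*v=h^{-1}\bigl(\min\{h(u)+h(v),h(\alpha)\}\bigr),$$
where $h:[\alpha,\beta]\to[0,\infty]$ is continuous and strictly decreasing with $h(\beta)=0$. For each $m$, such a t–norm adds $m$ numbers just below $\beta$, so $d(T)=\infty$. This proves the first line. The Łukasiewicz t–norm gives the value $\infty$ in all four lines.

Corollary 10 and Theorem 11 give the second line. A piecewise continuous t–norm has $d(T)=2\rho(T)$ unless $\rho(T)=2$, in which case $2\le d(T)\le4$. Together with Theorems 11 and 13 this gives the third line. The fourth follows from Theorems 11 and 12. □

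## 6 Other t–Conorms

Klawonn and Klement also solve all linear problems by replacing the maximum with the bounded sum [4, Theorem 4]. One may ask whether a t–norm and a t–conorm that are each limited can overcome their limits together. Under mild regularity assumptions, the pair is still limited to a finite dimension.

Let the class degrees now be formed with a t–conorm $S$, written $\oplus$, and denote the critical dimension by $d(T,S)$. Rank, piecewise continuity and adding $m$ numbers are defined for $S$ as for $T$. Lemma 7 holds for $S$ by the duality $u\mapsto1-u$. We call $T$ *sectionally piecewise continuous* if it is piecewise continuous and, for each $c$, the discontinuities of $u\mapsto c*u$ are nowhere dense.

**Theorem 14.** *Let $T$ be sectionally piecewise continuous and let $S$ be any t–conorm. No oblique problem with more than $2\rho(T)\rho(S)$ attributes can be separated.*

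*Proof.* Let $r=\rho(T)$, $s=\rho(S)$ and $p>2rs$. Reduced boxes and Lemma 3 do not involve the aggregation, so $|I_R|\le r$ on a reduced box $B$.

We may assume that every $\mu_R$ is continuous on $B$. To achieve this for a non–constant $\mu_R$, make $B$ tall in a direction outside $I_R$. The partial products in (2) are then sensitive by Lemma 3(i), and can be made continuous one factor at a time as in Step 1 of Lemma 7. The assumption on the sections handles the last factor $c_R$.

Among all crossing subboxes, and all representations
$$\mu_P=c\oplus\bigoplus_{R\in\mathcal A}\mu_R$$
valid on them with a constant $c$, choose one with $|\mathcal A|$ minimal. Call this subbox $B$ again. Suppose that $\bigcup_{R\in\mathcal A}I_R$ has more than $rs$ elements. Then we can successively choose $R_1,\ldots,R_{s+1}\in\mathcal A$ such that each $I_{R_k}$ contains an attribute $i_k$ lying in none of the earlier sets. These rules use at most $r(s+1)<p$ attributes. Make $B$ $j$–tall for an unused attribute $j$.

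We show by induction that $\Phi_k=(\mu_{R_1},\ldots,\mu_{R_k})$ maps each subbox $B'$ of $B$ onto a set with interior points. By Lemma 3(i), $\mu_{R_k}$ does not ignore $i_k$ on $B'$. By continuity there are $\alpha<\beta$ and a subbox $B''\subseteq B'$ such that $\mu_{R_k}$ takes all values in $[\alpha,\beta]$ on every maximal segment of $B''$ in direction $i_k$. This settles $k=1$. For $k>1$ the map $\Phi_{k-1}$ ignores $i_k$, so $\Phi_k(B'')\supseteq\Phi_{k-1}(B'')\times[\alpha,\beta]$, which completes the induction.

Consequently $\Phi_{s+1}(B)$ contains a box on which the $(s+1)$–fold $\oplus$–sum ignores a variable. Its preimage contains a $j$–tall subbox. There one of the $\mu_{R_k}$ can be replaced by a constant, contradicting minimality.

So $\mu_P$ depends on at most $rs$ attributes on a crossing box. Repeating the argument inside this box gives the same for $\mu_N$. Some attribute is then ignored by both. Moving along its axis through a point of $H$ changes the sign of $f$ but neither class degree. □

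**Corollary 15.** *Let $T$ be sectionally piecewise continuous and let $S$ be piecewise continuous. Then $d(T,S)=\infty$ if and only if $d(T,\max)=\infty$ or $d(\min,S)=\infty$. Moreover, $d(\min,S)=2\rho(S)$ if $\rho(S)\ne2$.*

*Proof.* If $T$ adds $m$ numbers, then $d(T,S)\ge2m$, because Lemma 2 uses only one rule per class. If $S$ adds $m$ numbers, carry out that construction for $S$. Put each of the fuzzy sets $h_i^{-1}(\cdot)$ and each of the required constants $u_i^0$ into a rule of its own, with all other fuzzy sets equal to $1$. This again gives $d(T,S)\ge2m$.

By Lemma 7 and Theorem 14, $d(T,S)$ is therefore infinite if and only if one of the two ranks is. Since the minimum and the maximum have rank one, both assertions follow from these bounds. □

## 7 Conclusions

With continuous fuzzy sets and aggregation by the maximum, the barrier that Klawonn and Klement found between dimensions two and three can be placed after any dimension $d\ge2$ by a suitable left–continuous t–norm. In our examples two rules suffice up to the barrier, and additional rules do not help for oblique problems beyond it.

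For piecewise continuous t–norms, solvability from dimension four on is equivalent to local additivity, and this forces every finite critical dimension above three to be even. We have not characterized the t–norms of critical dimension exactly three. Our impossibility proofs also use the continuity of the fuzzy sets, and we leave open how the critical dimension changes when arbitrary membership functions are admitted.
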